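\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\eins}{{\mathbbm{1}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Esh}{E_{\mathrm{str}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Past Channel States Can Beat the Sphere Packing Bound\\ for Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a classical-quantum channel whose i.i.d.\ state is revealed causally to the sender. Boche, Cai and N\"otzel proved that its capacity is achieved by Shannon strategies, which ignore all past states. For classical channels these strategies also achieve the best error exponent above the critical rate. We show that this strengthening fails for quantum outputs.

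For every $k\geq3$ we give an explicit channel with $k+1$ inputs on which Shannon strategies have a finite error exponent at all rates above one bit, while the causal zero-error capacity is $\log(1+k/2)$. This is less than one bit below the capacity. For $k\geq400$ it equals the cutoff rate of the strategy channel, and error-free transmission is possible even at some rates where the random coding and sphere packing exponents of that channel coincide and are smaller than one.

We then prove a single-letter substitute for the sphere packing bound which holds for all causal codes. It implies that the causal zero-error capacity never exceeds the cutoff rate. A second family of channels, of growing dimension, attains the new bound asymptotically. On this family past states multiply the error exponent, in the limit, by any prescribed factor in $(1,2]$.
\end{abstract}

\section{Introduction}
Alice sends messages to Bob over a memoryless channel whose behaviour depends on a random state. She learns each state just before she has to choose the corresponding input, and Bob is never told the states. Shannon \cite{shannon} showed that she loses no rate if she forgets every state right after using it. It is enough to code over \emph{strategies}, that is, functions from the current state to the input, and this turns the problem into one about an ordinary memoryless channel. If Alice also knows the future states, the problem is the quite different one of Gel'fand and Pinsker \cite{gp}.

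Boche, Cai and N\"otzel \cite{bcn} treated both problems for channels with classical inputs, classical states and quantum outputs. For non-causal knowledge they obtained regularized formulae. For causal knowledge they showed that Shannon's reduction survives: the capacity is the Holevo capacity of the strategy channel \cite[Theorem 1]{bcn}. We ask how far this theorem can be improved. Does the strategy channel also govern the speed at which the error probability tends to zero?

There is good reason to expect so. For a classical channel, whatever Alice can do with past states she can also do with feedback on the strategy channel. Feedback codes obey the sphere packing bound, as Nakibo\u{g}lu \cite{nakiboglu} proved along lines sketched by Augustin. Strategies are therefore optimal above the critical rate (Proposition \ref{prop:classical} below). For modulo-additive noise, exponents with state information at the sender were studied earlier by Erez and Zamir \cite{erez-zamir}. On the quantum side, the reliability function of a classical-quantum channel without states is now known above the critical rate. The sphere packing bound is due to Dalai \cite{dalai}, and the matching random coding bound to Li and Yang \cite{li-yang} and Renes \cite{renes}, with a non-asymptotic version by Cheng and Liu \cite{cheng-liu}. These results apply to the strategy channel and provide an obvious candidate for the answer.

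We show that this candidate is wrong. In Theorem \ref{thm:zero} causal codes make no errors at all, at rates where the exponent of the strategy channel is known exactly and is less than one. Theorem \ref{thm:converse} gives an upper bound that does hold for causal codes. It shows that the first example is extremal, and Theorem \ref{thm:tight} shows that it can also be asymptotically tight where it is finite. We do not determine the causal reliability function of a general fixed channel.

The rate $R_\infty$ at which the sphere packing bound diverges is usually a robust barrier for error-free communication. It bounds the zero-error capacity of classical channels with feedback \cite{shannon-zero}, and that of classical-quantum channels even under list decoding \cite{dalai,dgl}. In our first example the strategy channel has $R_\infty=1$, and the causal zero-error capacity is arbitrarily large. Zero-error communication over classical state-dependent channels was investigated by Bracher and Lapidoth \cite{bracher-lapidoth}. Yao and Jafar \cite{yao-jafar} recently found that shared entanglement can activate it when the states are known causally. Our codes use neither entanglement nor feedback. The model of \cite{bcn} has also been revisited by Bernard and Padakandla \cite{bp}, who compare rates with and without state information at the receiver. We know of no earlier work on the effect of past states on the error exponent in this model.

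The idea behind both examples is the following. Suppose that the input $x$ produces the vector $\sqrt{1-\eps}\,|x\rangle\pm\sqrt\eps\,|\mathrm e\rangle$, where the sign is the channel state. To Bob this looks like an erasure channel with erasure probability $\eps$. If he stores the output and is told the sign later, he confuses two inputs only with probability of order $\eps^2$. This can be worth much more than the one bit that Alice spends on the sign. The difficulty is that a strategy may also transmit the sign, by letting $x$ depend on it. The examples have to make this inefficient while keeping a delayed report cheap.

The first example reports the signs by block Markov coding with backward decoding \cite{willems}. Its state has one component for each input, a device that also appears in \cite{lapidoth-wang}. In the second example the report is itself a quantum state, modelled on the coherent states of quantum optics. The upper bound combines King's argument for entanglement breaking channels \cite{king} with Augustin's division into subblocks \cite{nakiboglu} and Blackwell's approachability argument \cite{blackwell}. Conditioning on past outputs, on which the classical proof relies, is replaced by a truncation of eigenvalues.

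\section{Notation}
Alphabets are finite, Hilbert spaces are complex and finite dimensional, and $\log$ is taken to base two. We write $[k]:=\{1,\ldots,k\}$. The set of states on $\kr$ is $\cs(\kr)$, and $d:=\dim\kr$. For a vector $v$, not necessarily normalized, $\psi_v:=|v\rangle\langle v|$. The trace norm and the Hilbert--Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$.

The parameters $t\geq0$ and $\alpha\in(0,1]$ are always related by
\[
\alpha=\frac1{1+t}.
\]
For an operator $A\geq0$ with eigenvalues $a_i$ and a number $\lambda>0$ we set
\[
\mu_\lambda(A):=\sum_i\min\{a_i,\lambda\}.
\]

\section{Definitions and preliminary results}
Let $u\mapsto\rho_u\in\cs(\kr)$ be a classical-quantum channel without states, with Holevo capacity $C$. Its Gallager function is
\begin{align}\label{eq:gallager}
E_0(t):=\max_q\ -\log\tr\Big(\sum_uq(u)\rho_u^\alpha\Big)^{1+t},
\end{align}
where $q$ runs over the input distributions. The number $E_0(1)$ is called the cutoff rate. For $t>0$ there is the dual formula \cite{mosonyi-hiai,dalai}
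\begin{align}\label{eq:dual}
E_0(t)=-(1+t)\log\max_{\sigma\in\cs(\kr)}\min_u\tr\{\rho_u^\alpha\sigma^{1-\alpha}\}.
\end{align}
The quotient $E_0(t)/t$ is nonincreasing and tends to $C$ as $t\to0$ \cite[Lemma 11]{li-yang}. In particular $E_0(t)\leq tC\leq t\log d$. The limit of the quotient as $t\to\infty$ is denoted by $R_\infty$. We set
\[
E_r(R):=\max_{0\leq t\leq1}\big(E_0(t)-tR\big),\qquad\Esp(R):=\sup_{t\geq0}\big(E_0(t)-tR\big).
\]
We use three coding theorems.
\begin{itemize}
\item[(A)] For all $n$, $M$ and $t\in[0,1]$ there is a code of length $n$ with $M$ messages and average error at most $2M^t2^{-nE_0(t)}$ \cite[Theorem 3.2]{cheng-liu}.
\item[(B)] At every rate $R>R_\infty$ the error exponent is at most $\Esp(R)$ \cite{dalai}.
\item[(C)] For a classical channel and $R_\infty<R<C$, the bound in (B) also holds for fixed-length codes with noiseless feedback \cite[Theorem 1]{nakiboglu}.
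\end{itemize}
We also use the following facts about operators $A,B\geq0$ and $0<\alpha\leq1$, see \cite{bhatia,hansen-pedersen}. The function $A\mapsto A^\alpha$ is operator monotone and operator concave, and it satisfies Jensen's operator inequality. Moreover
\begin{align}
\tr(A+B)^\alpha&\leq\tr A^\alpha+\tr B^\alpha,\label{eq:rotfeld}\\
\tr(A^{1/2}BA^{1/2})^\alpha&\geq\tr\{A^\alpha B^\alpha\}.\label{eq:alt}
\end{align}
These are the inequalities of Rotfel'd and of Araki, Lieb and Thirring.

The sandwiched counterpart of \eqref{eq:dual} is given by $\tilde E_0(0):=0$ and
\begin{align}\label{eq:sandwiched}
\tilde E_0(t):=-(1+t)\log\max_{\sigma\in\cs(\kr)}\min_u\tr\big(\sigma^{t/2}\rho_u\sigma^{t/2}\big)^\alpha\qquad(0<t\leq1).
\end{align}
It is continuous on $(0,1]$ by compactness, and \eqref{eq:alt} gives $\tilde E_0(t)\leq E_0(t)$.

\section{Operational Definitions}
As in \cite{bcn}, a channel with states is a pair $(W,p)$. Here $W$ assigns a state $\rho_{s,x}\in\cs(\kr)$ to every $(s,x)\in\bS\times\bX$, and the channel states are drawn independently from a distribution $p$ on $\bS$.

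\begin{definition}[Causal code]
A causal code of length $n$ with $M$ messages consists of maps $x_i:[M]\times\bS^i\to\bX$, $i\in[n]$, and a POVM $\{D_m\}_{m\in[M]}$ on $\kr^{\otimes n}$. Its output for the message $m$ is
\begin{align}\label{eq:output}
\rho(m):=\sum_{s^n}p^{\otimes n}(s^n)\bigotimes_{i=1}^n\rho_{s_i,x_i(m,s^i)},
\end{align}
and its average error is $\frac1M\sum_m\tr\{\rho(m)(\eins-D_m)\}$. It is a strategy code if every $x_i$ depends only on $m$ and $s_i$.
\end{definition}
The stochastic causal encoders allowed in \cite{bcn} are mixtures of these deterministic ones, so they achieve no smaller error.

\begin{definition}[Strategy channel]
The strategy channel of $(W,p)$ has the input alphabet $\bU:=\bX^{\bS}$ and the outputs $\rho_u:=\sum_sp(s)\rho_{s,u(s)}$.
\end{definition}
Strategy codes are exactly the codes for this channel. Unless stated otherwise, $E_0$, $\tilde E_0$, $E_r$, $\Esp$ and $R_\infty$ refer to it. By \cite[Theorem 1]{bcn} its Holevo capacity is the causal capacity $C_c$ of $(W,p)$.

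\begin{definition}[Exponents and zero-error capacity]
Let $\mathrm{err}(n,R)$ be the least average error of a causal code of length $n$ with at least $2^{nR}$ messages. The causal reliability function is
\[
E_c(R):=\limsup_{n\to\infty}-\tfrac1n\log\mathrm{err}(n,R)\in[0,\infty].
\]
The function $\Esh$ is defined in the same way with strategy codes. The causal zero-error capacity $C_c^0$ is the supremum of $\frac1n\log M$ over all causal codes with error zero.
\end{definition}
Concatenation shows that $E_c(R)=\infty$ for $R<C_c^0$. By (A) and (B),
\begin{align}\label{eq:known}
E_r(R)\leq\Esh(R)\leq\Esp(R)\qquad(R>R_\infty).
\end{align}

\section{Main Results}
For comparison we first record what the known results give in the classical case.
\begin{proposition}\label{prop:classical}
If all $\rho_{s,x}$ commute, then $E_c(R)\leq\Esp(R)$ for $R_\infty<R<C_c$. In particular, $E_c(R)=\Esh(R)$ at every such rate with $E_r(R)=\Esp(R)$.
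\end{proposition}
We now define the first example. Let $k\geq3$ and let $\kr=\cc^{k+1}$ have the orthonormal basis $|0\rangle,\ldots,|k\rangle$. For $x\in[k]$ and $b\in\{\pm1\}$ put
\[
\phi:=\frac1{\sqrt k}\sum_{y=1}^k|y\rangle,\qquad v_x:=|x\rangle-\frac{\phi}{\sqrt k},\qquad v_{x,b}:=v_x+\frac{b\,\phi}{\sqrt k}.
\]
Thus $v_{x,+1}=|x\rangle$, and $v_{x,-1}$ is its mirror image in the hyperplane $\phi^\perp$. Let $\bX=\{0,\ldots,k\}$, let $p$ be uniform on $\bS=\{\pm1\}^k$, and define $W_k$ by
\[
\rho_{s,0}:=|0\rangle\langle0|,\qquad\rho_{s,x}:=\psi_{v_{x,s(x)}}\quad(x\in[k]).
\]

\begin{theorem}\label{thm:zero}
Let $k\geq3$ and $R^*:=\log(1+k/2)$. The channel $(W_k,p)$ has the following properties.
\begin{enumerate}
\item $C_c^0=R^*>C_c-1$.
\item $R_\infty=1$, and $\Esh(R)\leq\Esp(R)\leq k+\log k$ for every $R>1$.
\item If $k\geq400$, then $E_0(1)=R^*$, and there is an $\eta>0$ such that for all $R\in(R^*-\eta,R^*)$
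\[
0<E_r(R)=\Esh(R)=\Esp(R)<1,\qquad E_c(R)=\infty.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The separation does not depend on exact orthogonality. Take $R$ as in item 3 and replace each output by the maximally mixed state with probability $\delta$. Bob could have done this himself, so $\Esh(R)<1$ still holds. Now concatenate a zero-error code for $W_k$ of length $n$ and rate above $R$ with Gilbert--Varshamov outer codes of small relative distance $\Delta>0$. The inner blocks fail independently with probability at most $n\delta$. Hence $E_c(R)\geq\frac1n\big(\frac\Delta2\log\frac1{n\delta}-1\big)$, which tends to infinity as $\delta\to0$.
\end{remark}

The next theorem limits what past states can achieve on an arbitrary channel.
\begin{theorem}\label{thm:converse}
For every $(W,p)$ and every $R>\tilde E_0(1)$,
\begin{align}\label{eq:bound}
E_c(R)\leq\bar E(R):=\sup_{0\leq t<1}\frac{\tilde E_0(t)-tR}{1-t}<\infty.
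\end{align}
Consequently $C_c^0\leq\tilde E_0(1)\leq E_0(1)$.
\end{theorem}

\begin{remark}
By Theorem \ref{thm:zero}, the last two inequalities are equalities for $W_k$ with $k\geq400$. So the range of rates on which Theorem \ref{thm:converse} gives a finite bound cannot be extended below $\tilde E_0(1)$ in general.
\end{remark}

\begin{remark}
Let $0<t<1$ and $R>E_0(t)/t$. Then only parameters below $t$ give positive terms in \eqref{eq:bound}, and therefore
\[
\Esh(R)\leq E_c(R)\leq\frac{E_r(R)}{1-t}\leq\frac{\Esh(R)}{1-t}.
\]
If a fixed channel satisfies $E_0(t)<tC_c$ for all $t>0$, it follows that $E_c(R)/\Esh(R)\to1$ as $R\uparrow C_c$. To this extent the reduction in \cite{bcn} does carry over to exponents.
\end{remark}

Our last theorem shows that the denominator $1-t$ in \eqref{eq:bound} is also needed where the exponent is finite.
\begin{theorem}\label{thm:tight}
Let $0<\gamma\leq1/2$. There is a sequence of channels $(W_k',p_k')$ with pure outputs $\rho_{s,x}$ such that, as $k\to\infty$, we have $C_c/\log k\to1$ and, for every fixed $r\in(\gamma,1)$ and $R=r\log k$,
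\begin{align*}
\lim\frac{\Esh(R)}{\log k}=\lim\frac{\Esp(R)}{\log k}&=\gamma(1-r),\\
\lim\frac{E_c(R)}{\log k}=\lim\frac{\bar E(R)}{\log k}&=\frac{\gamma(1-r)}{1-\gamma}.
\end{align*}
\end{theorem}

\begin{remark}
For $\gamma=1/2$ the exponent is asymptotically doubled. The causal codes in the proofs of Theorems \ref{thm:zero} and \ref{thm:tight} never look at the current state. They use only the information that strategy codes discard.
\end{remark}

\section{Proofs}
\begin{proof}[Direct part of Theorem \ref{thm:zero}]
We show that $C_c^0\geq R^*$. We have $v_x\perp\phi$ and $\langle v_x,v_y\rangle=\delta_{xy}-1/k$. So for each fixed $b$ the vectors $v_{1,b},\ldots,v_{k,b}$ form an orthonormal basis of $|0\rangle^\perp$.

Let $n$ be large. By the binomial theorem there is a $w\leq n$ with
\[
N:=\Big\lfloor\binom nw(k/2)^w\Big\rfloor\geq\Big\lfloor\frac{(1+k/2)^n}{n+1}\Big\rfloor .
\]
Choose an injection $\iota$ from $[N]\times\{\pm1\}^w$ into the set of the $\binom nwk^w$ words in $\bX^n$ with exactly $w$ nonzero letters.

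To send $(m_1,\ldots,m_J)\in[N]^J$, Alice sets $\beta_0:=(1,\ldots,1)$ and transmits $J$ blocks of length $n$. In block $j$ she sends $\iota(m_j,\beta_{j-1})$. She records as $\beta_j\in\{\pm1\}^w$ the signs $s(x)$ that acted on the nonzero letters of this block. At the end she sends $\beta_J$ in $w$ further channel uses, with the input $0$ for $+1$ and the input $1$ for $-1$.

Bob first measures $\{|0\rangle\langle0|,\eins-|0\rangle\langle0|\}$ on every output. This disturbs nothing, and it reveals $\beta_J$ and the positions of all nonzero letters. Once he knows $\beta_j$, he measures each nonzero letter of block $j$ in the correct basis and finds $(m_j,\beta_{j-1})$ with certainty. Doing so for $j=J,\ldots,1$, he decodes without error. The rate is $J\log N/(Jn+w)$, which tends to $R^*$ when first $J$ and then $n$ tend to infinity.
\end{proof}

\begin{proof}[Direct part of Theorem \ref{thm:tight}]
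We begin with the construction. For large $k$ put
\[
\eps:=k^{-\gamma},\quad h:=\lceil4\ln(k+1)\rceil,\quad K:=\lceil(\log k)^{1/2}\rceil,\quad N:=\lceil(\log k)^{1/4}\rceil.
\]
The state is uniform on $\bS=\{\pm1\}^h$, and $\xi_s:=s/\sqrt h\in\cc^h$. Define
\[
\cF:=\bigoplus_{j=0}^K(\cc^h)^{\otimes j},\qquad\Phi_s:=c\sum_{j=0}^K2^{-Kj}\xi_s^{\otimes j}\in\cF,
\]
where $c\leq1$ makes $\Phi_s$ a unit vector. The output space is $\kr:=\cc^k\oplus\kr_0$ with $\kr_0:=\cc^h\oplus\cF^{\otimes N}$. Since $N(K+1)\log h=o(\log k)$, we have
\begin{align}\label{eq:small}
d_0:=\dim\kr_0=k^{o(1)}.
\end{align}
The input alphabet is the disjoint union of $[k]$ and $\bS^N$. In the state $s$, the input $x\in[k]$ produces the unit vector
\[
g_{s,x}:=\sqrt{1-\eps}\,|x\rangle+\sqrt\eps\,\xi_s\in\cc^k\oplus\cc^h.
\]
The input $(s_1,\ldots,s_N)\in\bS^N$ produces $\Phi_{s_1}\otimes\cdots\otimes\Phi_{s_N}$, whatever the state is.

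The constant strategy $x\in[k]$ has the output $(1-\eps)|x\rangle\langle x|+\eps\eins_{\cc^h}/h$. These strategies form a classical erasure channel, and inserting their uniform distribution in \eqref{eq:gallager} gives $E_0(t)\geq-\log(k^{-t}+\eps)$. The choice $t=\gamma$ and (A) yield
\begin{align}\label{eq:str-lower}
\Esh(r\log k)\geq\gamma(1-r)\log k-1.
\end{align}
Also $\log k-1/\gamma\leq E_0(\gamma)/\gamma\leq C_c\leq\log(k+d_0)$, so that $C_c/\log k\to1$.

A causal encoder can work in frames of $N+1$ channel uses. It sends $x_1,\ldots,x_N\in[k]$, and then the list $(s_1,\ldots,s_N)$ of the states that have just occurred. Up to the order of the tensor factors, Bob receives $\omega_{x_1}\otimes\cdots\otimes\omega_{x_N}$, where
\[
\omega_x:=2^{-h}\sum_s\psi_{g_{s,x}\otimes\Phi_s}\in\cs\big((\cc^k\oplus\cc^h)\otimes\cF\big).
\]
Let $E_0^\omega$ be the Gallager function of the channel $x\mapsto\omega_x$. By (A),
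\begin{align}\label{eq:frames}
E_c(R)\geq\tfrac N{N+1}E_0^\omega(t)-tR\qquad(0\leq t\leq1).
\end{align}

The vectors $\Phi_s$ were chosen so that $\xi_s\otimes\Phi_s$ is almost a linear function of $\Phi_s$. Let $T:\cF\to\cc^h\otimes\cF$ vanish on the summand $j=0$, and let it act on the others as $2^K$ times the identification $(\cc^h)^{\otimes j}=\cc^h\otimes(\cc^h)^{\otimes(j-1)}$. Then $\|T\|=2^K=k^{o(1)}$ and
\[
\|\xi_s\otimes\Phi_s-T\Phi_s\|=c\,2^{-K^2}\leq1/k.
\]
Define $V_x$ on $\cF$ by $V_x\zeta:=\sqrt{1-\eps}\,|x\rangle\otimes\zeta+\sqrt\eps\,T\zeta$. The vector $g_{s,x}\otimes\Phi_s$ lies within distance $1/k$ of $V_x\Phi_s$. From $\psi_{v+v'}\leq2\psi_v+2\psi_{v'}$ we get
\[
\omega_x\leq2V_xV_x^*+2k^{-2}\eins .
\]
As $V_x^*V_x\geq(1-\eps)\eins\geq\frac12\eins$, the nonzero eigenvalues of $2V_xV_x^*$ are at least one. For $1/2\leq\alpha\leq1$, operator monotonicity therefore gives
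\[
\omega_x^\alpha\leq(2V_xV_x^*+2k^{-2}\eins)^\alpha\leq2V_xV_x^*+\tfrac2k\eins.
\]
Let $Q$ be the projection onto $\cc^h\otimes\cF$. Then $V_xV_x^*\leq2|x\rangle\langle x|\otimes\eins_\cF+2\eps4^KQ$, and so
\[
\frac1k\sum_{x=1}^k\omega_x^\alpha\leq\frac6k\eins+\eps4^{K+1}Q .
\]
Here $\tr\eins=k^{1+o(1)}$ and $\tr Q=k^{o(1)}$. Comparing eigenvalues, we find for $0\leq t\leq1$
\[
2^{-E_0^\omega(t)}\leq k^{o(1)}\big(k^{-t}+k^{-\gamma(1+t)}\big).
\]
For $t=\gamma/(1-\gamma)\leq1$ the two terms agree, and \eqref{eq:frames} becomes
\begin{align}\label{eq:c-lower}
E_c(r\log k)\geq\Big(\frac{\gamma(1-r)}{1-\gamma}-o(1)\Big)\log k .
\end{align}
\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:zero}]
We call the symbol $0$ and the pairs $(x,b)\in[k]\times\{\pm1\}$ \emph{options}. In the state $s$ the available options are $0$ and the pairs $(x,s(x))$. A strategy selects one of them for each $s$. We claim:
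\begin{itemize}
\item[$(*)$] Every strategy uses the option $0$, or it uses both $(x,+1)$ and $(x,-1)$ for some $x$.
\end{itemize}
Otherwise we could choose for each $x$ a sign $s(x)$ such that $(x,s(x))$ is never used, and the strategy would have no option left in this state $s$.

\emph{Item 1.} Give the option $0$ the colour $0$. For $x\in[k]$ give the colour $x$ to $(x,+1)$ and $(x+1,-1)$, where $k+1$ is read as $1$. Since $\langle v_{x,+1},v_{x+1,-1}\rangle=-2/k$, outputs of equal colour are never orthogonal. In a zero-error code, the sets of colour sequences that different messages can produce must therefore be disjoint.

Let the colour $0$ have weight two and the other colours weight one, and multiply weights along sequences. By $(*)$, the colours that an encoder can produce in its first step have total weight at least two. Fix one state for each of these colours and continue inductively. This shows that each message produces a set of weight at least $2^n$. The total weight is $(k+2)^n$, so $M\leq(1+k/2)^n$. With the direct part this gives $C_c^0=R^*$. Finally, $C_c\leq\log(k+1)<R^*+1$.

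\emph{Item 2.} We have $\psi_{v_{x,+1}}+\psi_{v_{x,-1}}=2\psi_{v_x}+\frac2k\psi_\phi$. So by $(*)$ every $\rho_u$ dominates $\frac{2^{-k}}k|0\rangle\langle0|$ or $\frac{2^{-k}}k\psi_\phi$. For $\sigma=\frac12(|0\rangle\langle0|+\psi_\phi)$, operator monotonicity gives $\tr\{\rho_u^\alpha\sigma^{1-\alpha}\}\geq(2^{-k}/k)^\alpha2^{\alpha-1}$. By \eqref{eq:dual},
\begin{align}\label{eq:linear}
E_0(t)\leq t+k+\log k.
\end{align}
The constant strategies $0$ and $1$ have orthogonal outputs, so $E_0(t)\geq t$. Hence $R_\infty=1$, and the rest follows from \eqref{eq:known} and \eqref{eq:linear}.

\emph{Item 3.} Let $k\geq400$. Item 1 and Theorem \ref{thm:converse}, whose proof below does not use this example, give $E_0(1)\geq R^*$. For the reverse inequality let $\Pi$ be the projection onto $\{|0\rangle,\phi\}^\perp$, and put
\[
g:=2\sqrt{1-1/k},\qquad G:=\Pi+\sqrt{k-1}\,\psi_\phi+g|0\rangle\langle0|.
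\]
Then $\tr G^2=g^2(1+k/2)$. By \eqref{eq:dual} with $\sigma=G^2/\tr G^2$, it suffices to prove
\begin{align}\label{eq:goal}
\tr\{\rho_u^{1/2}G\}\geq g\qquad\text{for all }u\in\bU.
\end{align}
Equality holds for the constant strategies, whose outputs are $|0\rangle\langle0|$ and $\psi_{v_x}+\frac1k\psi_\phi$.

For a general strategy let $q_0$ and $q_{x,b}$ be the probabilities of the options. Put $q_x:=q_{x,+1}+q_{x,-1}$ and
\[
w:=\sum_{x\in[k]:\,q_x>0}\frac{4q_{x,+1}q_{x,-1}}{q_x}.
\]
Write $\rho_u=q_0|0\rangle\langle0|+\rho'$. Then
\[
\tr\{\rho_u^{1/2}G\}=g\sqrt{q_0}+\tr\rho'^{1/2}+(\sqrt{k-1}-1)\langle\phi,\rho'^{1/2}\phi\rangle.
\]
With $\Lambda:=\sum_{x\in[k]}q_x|x\rangle\langle x|$ we have $\Pi\rho'\Pi=\Pi\Lambda\Pi$, and therefore
\[
\tr\rho'^{1/2}\geq\tr(\Pi\Lambda\Pi)^{1/2}=\|\Lambda^{1/2}\Pi\|_1\geq\tr\{\Lambda^{1/2}\Pi\}=(1-\tfrac1k)\sum_{x\in[k]}\sqrt{q_x}.
\]
Splitting each sum $\sum_bq_{x,b}\psi_{v_{x,b}}$ into mean and covariance shows that $\rho'\geq\frac wk\psi_\phi$. Hence $\langle\phi,\rho'^{1/2}\phi\rangle\geq\sqrt{w/k}$. The number $(\sqrt{k-1}-1)/\sqrt k$ is smaller than both $1-1/k$ and $g/2$, so
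\begin{align}\label{eq:B}
\tr\{\rho_u^{1/2}G\}\geq\frac{\sqrt{k-1}-1}{\sqrt k}\,B,\qquad B:=\sum_{x\in[k]}\sqrt{q_x}+\sqrt w+2\sqrt{q_0}.
\end{align}
For $k\geq400$ we have $\frac3{\sqrt2}\big(1-\frac1{\sqrt{k-1}}\big)>2$. Thus \eqref{eq:goal} holds whenever $B\geq3/\sqrt2$.

The left side of \eqref{eq:goal} is a concave function of $q$. It is therefore enough to consider the vertices of the convex hull of all attainable $q$. A vertex is the unique minimizer of some linear functional with distinct coefficients. So it comes from a strategy that ranks the options and always takes the first available one.

Cut the ranking at the first entry which is $0$ or which repeats an input $x$. This last entry is preceded by $j\geq0$ options with distinct inputs, which are used with the probabilities $2^{-1},\ldots,2^{-j}$. The last entry receives the remaining probability $2^{-j}$. If $j=0$, or if $j=1$ and the last entry is a repetition, the strategy is constant. Two cases remain, and in both we use $\sum_{i=1}^j2^{-i/2}=(1+\sqrt2)(1-2^{-j/2})$.

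If the last entry is $0$ and $j\geq1$, then
\[
B=1+\sqrt2-(\sqrt2-1)2^{-j/2}\geq3/\sqrt2.
\]
If the last entry repeats the $i$th input and $j\geq2$, then with $y:=2^{i-j}$
\[
B=(1+\sqrt2)(1-2^{-j/2})+2^{-j/2}\kappa(y),\qquad\kappa(y):=\frac{\sqrt{1+y}-1}{\sqrt y}+\frac2{\sqrt{1+y}}.
\]
We have $\kappa(1)=2\sqrt2-1<1.83$, $\kappa(1/2)>1.9$ and $\kappa(1/4)>2$. For $y\leq1/8$ the second term alone exceeds $1.88$. So $\kappa(y)\geq2\sqrt2-1$, and
\[
B\geq1+\sqrt2-(2-\sqrt2)2^{-j/2}\geq3/\sqrt2.
\]
This proves \eqref{eq:goal}, and with it $E_0(1)=R^*$.

It remains to find $\eta$. The uniform distribution on the constant strategies $x\in[k]$ has Holevo quantity $(1-1/k)\log(k-1)>R^*$. Hence $C_c>R^*$ and $E_r(R^*)>0$. Let $R\in(R^*-\eta,R^*)$ with $\eta\leq1$, so that $R\geq2$. For $t\geq k+\log k$, \eqref{eq:linear} gives $E_0(t)-tR\leq0$. For $1\leq t\leq k+\log k$ we have
\[
E_0(t)-tR\leq t(E_0(1)-R)\leq(k+\log k)\eta.
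\]
If $\eta$ is small, this is less than $E_r(R^*)\leq E_r(R)$. Then $\Esp(R)=E_r(R)$, and both equal $\Esh(R)$ by \eqref{eq:known}. Moreover $E_r(R)\leq C_c-R<1$ for small $\eta$, by item 1. Finally $E_c(R)=\infty$ because $R<C_c^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The function $\tilde E_0$ is at most $\log d$ and is continuous at $t=1$. So $\bar E$ is finite on $(\tilde E_0(1),\infty)$. Being convex, it is continuous there. It thus suffices to fix $R'\in(\tilde E_0(1),R)$ and to prove $E_c(R)\leq E:=\bar E(R')$. By the definition of $E$,
\begin{align}\label{eq:line}
\tilde E_0(t)\leq(1-t)E+tR'\qquad(0\leq t\leq1).
\end{align}
All constants implied by $O(\cdot)$ below depend only on $d$, $E$ and $R'$.

Let $\cR_n$ be the set of all states of the form \eqref{eq:output}. By conditioning on the first $n$ channel states, every $\rho\in\cR_{n+\ell}$ can be written as
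\begin{align}\label{eq:split}
\rho=\sum_jA_j\otimes\tau_j,\qquad A_j\geq0,\quad\sum_jA_j\in\cR_n,\quad\tau_j\in\cR_\ell .
\end{align}
This is the only way in which causality enters. We will attach to each message a projection $P$, taken from a small list, and a level $\lambda$ to which Lemma \ref{lem:error} of the appendix can be applied.

\emph{Step 1: one subblock.} Let $\ell\geq2$, $t\in(0,1]$ and $\tau\in\cR_\ell$. Fix a maximizer $\sigma_t$ in \eqref{eq:sandwiched} and put $\Sigma:=\sigma_t^{\otimes\ell}$. By \eqref{eq:split}, Lemma \ref{lem:king} and induction on $\ell$,
\[
\tr(\Sigma^{t/2}\tau\Sigma^{t/2})^\alpha\geq2^{-\alpha\ell\tilde E_0(t)}.
\]
The left side equals $\tr(\tau^{1/2}\Sigma^t\tau^{1/2})^\alpha$. The state $\Sigma$ has at most $(\ell+1)^d$ eigenprojections $P$, and the eigenvalue belonging to $P$ is at most $1/\tr P$. By \eqref{eq:rotfeld}, one of these projections satisfies
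\begin{align}\label{eq:oneP}
\tr(P\tau P)^\alpha\geq(\ell+1)^{-d}(\tr P)^{\alpha t}\,2^{-\alpha\ell\tilde E_0(t)}.
\end{align}
Since $\alpha\geq1/2$ and $\tilde E_0(t)\leq\log d$, the largest eigenvalue $\lambda_1$ of $P\tau P$ is at least $2^{-O(\ell)}$. The eigenvalues below $\lambda_1d^{-2\ell}$ contribute at most $\lambda_1^\alpha$ to the left side of \eqref{eq:oneP}, hence at most half of it. The others lie in intervals $[2^{-a},2^{-a+1})$ with integers $0\leq a\leq O(\ell)$. So one of these intervals contains $\nu\geq1$ eigenvalues with $\nu2^{-\alpha a}\geq\tr(P\tau P)^\alpha/O(\ell)$. Inserting \eqref{eq:oneP} and taking logarithms gives
\[
a-(1+t)\log\nu+t\log\tr P\leq\ell\tilde E_0(t)+O(\log\ell).
\]
Put $e:=a-\lfloor\log\nu\rfloor$ and $f:=\log\tr P-a+2e$. Then $0\leq e\leq a$, because $\nu2^{-a}\leq1$. We have $\mu_{2^{-a}}(P\tau P)\geq\nu2^{-a}$ and $(1-t)e+tf=a-(1+t)\lfloor\log\nu\rfloor+t\log\tr P$. Together with \eqref{eq:line} this shows
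\begin{align}
\mu_{2^{-a}}(P\tau P)&\geq2^{-e},\label{eq:label1}\\
(1-t)(e-\ell E)+t(f-\ell R')&\leq O(\log\ell).\label{eq:label2}
\end{align}

We call $(P,a,e)$ a \emph{label}. From now on we only use $t\in\{1/\ell,2/\ell,\ldots,1\}$, so the number $L$ of possible labels is $\ell^{O(1)}$. Every label has $e,|f|\leq O(\ell)$. Changing $t$ by at most $1/\ell$ therefore changes the left side of \eqref{eq:label2} by $O(1)$. Hence there is a $\delta=O(\log\ell)$ such that the vectors
\[
y:=(e-\ell E-\delta,\ f-\ell R'-\delta)\in\mathbb R^2
\]
attached to the labels have the following property.
\begin{itemize}
\item[$(**)$] For every $z\in[0,\infty)^2$ and every $\tau\in\cR_\ell$ there is a label which satisfies \eqref{eq:label1} and $\langle z,y\rangle\leq0$.
\end{itemize}
Indeed, for $z=(z',z'')\neq0$ one takes a grid point $t$ within $1/\ell$ of $z''/(z'+z'')$.

\emph{Step 2: many subblocks.} Let $\rho\in\cR_{J\ell}$, and let $\rho^{(i)}$ be its marginal on the first $i$ subblocks of length $\ell$. We choose labels $(P_i,a_i,e_i)$, with associated $f_i$ and $y_i$, one after the other. Write
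\[
P^{(i)}:=P_1\otimes\cdots\otimes P_i,\qquad\lambda^{(i)}:=2^{-(a_1+\ldots+a_i)},\qquad z_i:=y_1+\ldots+y_i,
\]
and let $z_i^+$ be the componentwise positive part of $z_i$. We will ensure that
\begin{align}\label{eq:induction}
\mu_{\lambda^{(i)}}\big(P^{(i)}\rho^{(i)}P^{(i)}\big)\geq L^{-i}2^{-(e_1+\ldots+e_i)},\qquad\|z_i^+\|^2\leq i\cdot O(\ell^2).
\end{align}
This is trivial for $i=0$. Given the first $i$ labels, write $\rho^{(i+1)}=\sum_jA_j\otimes\tau_j$ as in \eqref{eq:split}. Lemma \ref{lem:product}, applied to the operators $P^{(i)}A_jP^{(i)}$ and the level $\lambda^{(i)}$, provides weights $\theta_j$. Assign to each $\tau_j$ a label according to $(**)$ with $z=z_i^+$. One label collects at least a fraction $1/L$ of the total weight, and we take it as label number $i+1$. Lemma \ref{lem:product} with $B_j=P_{i+1}\tau_jP_{i+1}$ and $\lambda'=2^{-a_{i+1}}$ then gives the first inequality in \eqref{eq:induction} for $i+1$. The second follows from $\langle z_i^+,y_{i+1}\rangle\leq0$, since
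\[
\|z_{i+1}^+\|^2\leq\|z_i^++y_{i+1}\|^2\leq\|z_i^+\|^2+\|y_{i+1}\|^2 .
\]
For $i=J$ the second inequality implies
\begin{align}\label{eq:sums}
\sum_{i=1}^Je_i\leq J(\ell E+\delta)+O(\ell\sqrt J),\qquad\sum_{i=1}^Jf_i\leq J(\ell R'+\delta)+O(\ell\sqrt J).
\end{align}

\emph{Step 3: the code.} Fix $\ell$ so large that $\delta+3\log L<\ell(R-R')$. Take a causal code of length $n$ with $M\geq2^{nR}$ messages and average error $\epsilon$. Extend it to the length $J\ell$, where $J:=\lceil n/\ell\rceil$, by channel uses that the decoder ignores. Apply Step 2 to every $\rho(m)$.

At least $M/2$ messages have error at most $2\epsilon$. At least $M/(2L^J)$ of them share one sequence of labels, and hence share $P:=P^{(J)}$ and $\lambda:=\lambda^{(J)}$. Since $\sum_m\tr\{PD_m\}=\tr P$, one of these messages satisfies $\tr\{PD_m\}\leq2L^J\tr P/M$. For $\mu:=\mu_\lambda(P\rho(m)P)$, \eqref{eq:induction} and the definition of the $f_i$ give
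\[
\frac{\lambda\,\tr\{PD_m\}}{\mu^2}\leq\frac{2L^{3J}\,2^{f_1+\ldots+f_J}}{M}.
\]
By \eqref{eq:sums} and the choice of $\ell$, the right side is at most $1/4$ for large $n$. Lemma \ref{lem:error} then yields
\[
2\epsilon\geq\mu/4\geq\tfrac14L^{-J}2^{-(e_1+\ldots+e_J)}.
\]
With \eqref{eq:sums} we obtain $E_c(R)\leq E+(\delta+\log L)/\ell$, and letting $\ell\to\infty$ proves \eqref{eq:bound}. The bound on $C_c^0$ follows because $E_c$ is infinite below $C_c^0$.
\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:tight}]
We show that no strategy can remove the erasures. Let $u$ be a strategy and let $S=(S(1),\ldots,S(h))$ be the random state. Put $Z:=u(S)$ if $u(S)\in[k]$, and $Z:=0$ otherwise. Let $\bar\xi_z:=\mathbb E[\xi_S|Z=z]$. Pinsker's inequality and the independence of the components of $S$ give
\[
\mathbb E\|\bar\xi_Z\|^2=\frac1h\sum_{i=1}^h\mathbb E\big(\mathbb E[S(i)|Z]\big)^2\leq\frac{2\ln2}h\sum_{i=1}^hI(S(i);Z)\leq\frac{2\ln(k+1)}h\leq\frac12 .
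\]
Given $Z=x\in[k]$, the vector $g_{S,x}$ differs from its conditional mean by $\sqrt\eps(\xi_S-\bar\xi_x)$. Given $Z=0$, the output is supported in $\kr_0$. Hence $\rho_u$ dominates the operator
\[
\tau_u:=\eps\,\mathbb E\big[\eins_{Z\neq0}\,\psi_{\xi_S-\bar\xi_Z}\big]+\mathbb E\big[\eins_{Z=0}\,\rho_{S,u(S)}\big].
\]
It is supported in $\kr_0$, and $\tr\tau_u\geq\eps(1-\mathbb E\|\bar\xi_Z\|^2)\geq\eps/2$. For the maximally mixed state $\sigma$ on $\kr_0$ we get
\[
\tr\{\rho_u^\alpha\sigma^{1-\alpha}\}\geq d_0^{\alpha-1}\tr\tau_u^\alpha\geq d_0^{\alpha-1}(\eps/2)^\alpha .
\]
So \eqref{eq:dual} gives $E_0(t)\leq\log(2/\eps)+t\log d_0$. We also have $E_0(t)\leq t\log(k+d_0)$. By \eqref{eq:small} there are numbers $\eta=\eta_k\to0$ such that
\[
\frac{E_0(t)}{\log k}\leq\min\{t,\gamma+\eta\}+\eta t\qquad(t\geq0).
\]

Let $R=r\log k$, with $k$ so large that $\gamma+2\eta<r$. Then $R$ exceeds $E_0(1)$, and hence also $\tilde E_0(1)$ and $R_\infty$. The function $\min\{t,\gamma+\eta\}-(r-\eta)t$ is maximal at $t=\gamma+\eta$. The same holds on $[0,1)$ for its quotient by $1-t$. From \eqref{eq:known}, Theorem \ref{thm:converse} and $\tilde E_0\leq E_0$ we conclude that
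\begin{align*}
\Esh(R)\leq\Esp(R)&\leq(\gamma+\eta)(1-r+\eta)\log k,\\
E_c(R)\leq\bar E(R)&\leq\frac{(\gamma+\eta)(1-r+\eta)}{1-\gamma-\eta}\log k .
\end{align*}
These bounds match \eqref{eq:str-lower} and \eqref{eq:c-lower} as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:classical}]
We may regard the outputs as classical random variables $Y_1,\ldots,Y_n$. At time $i$ the encoder applies the strategy $x_i(m,S^{i-1},\cdot)$ to the state $S_i$, which is independent of $(S^{i-1},Y^{i-1})$. The law of $Y_i$ given $m$ and $Y^{i-1}$ is therefore a mixture of the distributions $\rho_u$. A randomized feedback encoder for the strategy channel can reproduce these mixtures, and with them the joint law of message and output. Some deterministic feedback code is at least as good, so (C) applies. The last statement follows from \eqref{eq:known}.
\end{proof}

\section{Appendix}
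The first lemma is the version for $\alpha\leq1$ of King's estimate \cite{king}, and the proof follows his use of the Lieb--Thirring inequality.
\begin{lemma}\label{lem:king}
For finitely many operators $A_j,B_j\geq0$ and $0<\alpha\leq1$,
\[
\tr\Big(\sum_jA_j\otimes B_j\Big)^\alpha\geq\tr\Big(\sum_jA_j\Big)^\alpha\cdot\min_j\tr B_j^\alpha .
\]
\end{lemma}
\begin{proof}
We restrict to the support of $A:=\sum_jA_j$. The operators $M_j:=A^{-1/2}A_jA^{-1/2}$ sum to $\eins$. For $Y:=\sum_jM_j\otimes B_j$, Jensen's operator inequality gives $Y^\alpha\geq\sum_jM_j\otimes B_j^\alpha$. The operator on the left side of the lemma is $(A^{1/2}\otimes\eins)Y(A^{1/2}\otimes\eins)$. By \eqref{eq:alt}, the trace of its $\alpha$th power is at least
\[
\tr\{(A^\alpha\otimes\eins)Y^\alpha\}\geq\sum_j\tr\{A^\alpha M_j\}\,\tr B_j^\alpha\geq\tr A^\alpha\cdot\min_j\tr B_j^\alpha .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:product}
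Let $A_j\geq0$ be finitely many operators with sum $A$, and let $\lambda>0$. There are weights $\theta_j\geq0$ with $\sum_j\theta_j=\mu_\lambda(A)$ such that, for all $B_j\geq0$ and all $\lambda'>0$,
\[
\mu_{\lambda\lambda'}\Big(\sum_jA_j\otimes B_j\Big)\geq\sum_j\theta_j\,\mu_{\lambda'}(B_j).
\]
\end{lemma}
\begin{proof}
Let $F$ be a function of $A$ with $0\leq F\leq\eins$ and $FAF=\min\{A,\lambda\}$, where the minimum is applied to the eigenvalues. Put $\theta_j:=\tr\{FA_jF\}$ and
\[
X:=\sum_jA_j\otimes B_j,\qquad Z:=\sum_jFA_jF\otimes\min\{B_j,\lambda'\}.
\]
Then $Z\leq\lambda'FAF\otimes\eins\leq\lambda\lambda'\eins$ and $Z\leq(F\otimes\eins)X(F\otimes\eins)$. Since $F$ is a contraction, the $i$th largest eigenvalue of $Z$ is at most the $i$th largest eigenvalue of $X$. It is also at most $\lambda\lambda'$. Hence $\mu_{\lambda\lambda'}(X)\geq\tr Z=\sum_j\theta_j\mu_{\lambda'}(B_j)$.
\end{proof}

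\begin{lemma}\label{lem:error}
Let $\rho$ be a state, $P$ a projection, $0\leq D\leq\eins$, $\lambda>0$ and $\mu:=\mu_\lambda(P\rho P)$. If $\lambda\,\tr\{PD\}\leq\mu^2/4$, then $\tr\{\rho(\eins-D)\}\geq\mu/4$.
\end{lemma}
\begin{proof}
Put $\epsilon:=\tr\{\rho(\eins-D)\}$. Split $X:=\rho^{1/2}P$ into $X_1:=\rho^{1/2}DP$ and $X_2:=\rho^{1/2}(\eins-D)P$. Then
\[
\|X_1\|_1\leq\|\rho^{1/2}\|_2\|DP\|_2\leq\sqrt{\tr\{PD\}},\qquad\|X_2\|_2^2\leq\tr\{\rho(\eins-D)^2\}\leq\epsilon .
\]
Let $Y$ arise from $X$ by replacing each singular value $x_i$ by $\min\{x_i,\sqrt\lambda\}$. The $x_i^2$ are the eigenvalues of $P\rho P$, so $\|Y\|_2^2=\mu$. H\"older's inequality gives
\[
\mu\leq\tr\{Y^*X\}\leq\sqrt\lambda\,\|X_1\|_1+\sqrt\mu\,\|X_2\|_2\leq\frac\mu2+\sqrt{\mu\epsilon},
\]
and the claim follows.
\end{proof}

\end{document}
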